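\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\TV}{\mathsf{TV}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{Tensorization of Soft Best-of-$n$ Sampling\\ for Additive Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soft Best-of-$n$ sampling approximates a reward-tilted distribution by choosing one of $n$ candidates. For independent symbols and an additive reward, the choice can be made once per block or once per symbol. Both strategies have the same target and generate the same number of symbols. We ask whether the symbolwise strategy is \emph{always} at least as accurate.

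We prove that it is, for every $n$, length, temperature, source, and reward, in both directions of KL-divergence and in the forward R\'enyi divergence of every order. Its expected reward is also at least as large. These results extend to a class of selection rules with log-concave noise. In total variation, however, symbolwise Soft Best-of-$n$ can lose. Exponential noise is the only noise in the class for which this never happens, and for it the comparison holds in every $f$-divergence.
\end{abstract}

\section{Introduction}

Aligning a language model means shifting its output distribution $P$ toward responses with high reward $r$ without moving far from $P$. At temperature $\lambda>0$, the usual objective is
\begin{equation}
J(Q)=\E_Q[r]-\lambda\KL(Q\|P).
\end{equation}
Its maximizer is the tilted distribution \cite{csiszar}
\begin{equation}
P^*(x)=\frac{P(x)e^{r(x)/\lambda}}{\E_P[e^{r/\lambda}]},
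\end{equation}
and $J(P^*)-J(Q)=\lambda\KL(Q\|P^*)$.

Best-of-$n$ (BoN) sampling \cite{stiennon} keeps the highest-reward response among $n$ draws from $P$. Mayrink Verdun, Oesterling, Lakkaraju, and Calmon \cite{sbon} replace the maximum by a softmax and show that the resulting \emph{Soft Best-of-$n$} distribution converges to $P^*$. They also study sequences of $m$ independent symbols with an additive reward. There one can select among $n$ whole sequences (\emph{blockwise}) or among $n$ symbols at each position (\emph{symbolwise}). Their bounds favor the second strategy when $m$ is large.

Can blockwise sampling ever be the more accurate of the two? For the reward of hard BoN there is nothing to prove, since a sum of maxima is at least the maximum of the sums. Soft selection has no such pathwise argument. Suppose that two candidates have symbol weights $e^{r/\lambda}$ equal to $(2,2)$ and $(1,1)$. At each position, blockwise selection keeps the better symbol with probability $4/5$, and symbolwise selection with probability only $2/3$. Any general comparison must therefore come from averaging over the candidates. Moreover, more reward need not mean less distance to $P^*$.

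The answer turns out to depend on the divergence and on the noise that softens the maximum. We prove the following.
\begin{itemize}
\item Splitting a block never increases either KL-divergence or any forward R\'enyi divergence, and never lowers the expected reward (Theorem~\ref{thm:main}). This holds for Soft Best-of-$n$ and for a class of log-concave noises. For an i.i.d.\ source, the objective per symbol is monotone in the block length (Corollary~\ref{cor:length}).
\item For Soft Best-of-$n$, the comparison extends to reverse R\'enyi divergences up to order $2$. For every $n\ge2$, it can fail at any order above $3$ and in total variation. For $n=2$ the threshold is exactly $3$ (Theorem~\ref{thm:gumbel}).
\item Within the class, the comparison holds in total variation if and only if the noise is exponential, and it then holds in every $f$-divergence (Theorem~\ref{thm:exp}).
\end{itemize}

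\noindent\textbf{Prior Results.} The comparison in \cite[Sec.~IV]{sbon} uses upper bounds and sufficient sample sizes, which do not order the actual errors. Exponential sample requirements for long blocks are established in \cite{cd} and \cite[Thm.~3]{mh}. The results closest to ours concern exponential-noise Best-of-$n$ (ExpBoN) \cite{expbon}, also called the uniform race \cite{race}. Shin, Pang, and Jun \cite{race} and Kurennoy, Yarullin, and Reid \cite{mh} show that its output law is that of independence Metropolis--Hastings. They also prove that it is at least as accurate as Soft Best-of-$n$ in every $f$-divergence. Those theorems change the selection rule on a fixed block. We fix the rule and split the block. To our knowledge, no ordering of the output laws at every $n$ and $m$ was known for either rule.

\section{Preliminaries}

A \emph{source} is a distribution $P$ with full support on a finite alphabet, together with a real reward $r$. We call $s=r/\lambda$ the \emph{score} and $w=e^s$ the \emph{weight}. Logarithms are natural, $n\ge2$, and ``increasing'' and ``decreasing'' are meant weakly.

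For convex $f:(0,\infty)\to\mathbb R$, let $D_f(Q\|Q')=\E_{Q'}[f(Q/Q')]$. The R\'enyi divergence of order $\alpha$ is
\[
R_\alpha(Q\|Q')=\frac1{\alpha-1}\log\sum_xQ(x)^\alpha Q'(x)^{1-\alpha},
\]
with $R_1=\KL$ and $R_\infty$ defined by limits. We call $R_\alpha(P^*\|Q)$ \emph{forward} and $R_\alpha(Q\|P^*)$ \emph{reverse}.

\begin{defn}\label{def:rule}
Given a continuous noise distribution, \emph{noisy Best-of-$n$} sampling proceeds as follows:
\begin{enumerate}
\item Generate $n$ independent candidates $X_j\sim P$;
\item Independently generate i.i.d.\ noise variables $\xi_j$;
\item Output $X_Z$, where $Z=\argmax_j\{s(X_j)+\xi_j\}$.
\end{enumerate}
\end{defn}

Standard Gumbel noise selects $j$ with probability proportional to $w(X_j)$ \cite{yellott}, which is Soft Best-of-$n$. Standard exponential noise gives ExpBoN.

\begin{defn}
Let $\bar F(t)=\Pr(\xi>t)$. The noise is \emph{admissible} if it has a log-concave density and $e^t\bar F(t)$ is increasing.
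\end{defn}

Standard Gumbel, exponential, and logistic noise are admissible. The second condition keeps the rule from overshooting $P^*$ (Lemma~\ref{lem:ratio}).

\begin{defn}
Given sources $(P_i,r_i)$, $1\le i\le m$, let $P=\bigotimes_iP_i$ and $r(x^m)=\sum_ir_i(x_i)$. The \emph{blockwise} law $B$ is the output law of Definition~\ref{def:rule} for $(P,r)$. The \emph{symbolwise} law is $S=\bigotimes_iQ_i$, where $Q_i$ is the output law for $(P_i,r_i)$.
\end{defn}

Both strategies generate $nm$ symbols and have target $P^*=\bigotimes_iP_i^*$. Symbolwise sampling needs the reward of each symbol, whereas blockwise sampling needs only $n$ totals. The sources need not be identical. Averaging the rewards, as in \cite{sbon}, only rescales the block temperature.

\section{Guarantees for Symbolwise Sampling}

We first reduce a comparison of divergences to a comparison of expectations of monotone functions.

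\begin{lem}\label{lem:ratio}
For admissible noise, the output law $Q$ is positive, $Q/P$ is an increasing function of the score, and $Q/P^*$ is a decreasing function of the score.
\end{lem}
\begin{proof}
Let $M=\max_{j\ge2}\{s(X_j)+\xi_j\}$. By symmetry, $Q(x)=nP(x)\E[\bar F(M-s(x))]$. Now $\bar F(M-s)$ is positive and increasing in $s$, while $e^{-s}\bar F(M-s)$ is decreasing in $s$.
\end{proof}

For positive laws $Q,Q'$ and $h=Q/P^*$, convexity gives
\begin{multline}\label{eq:tangent}
D_f(Q'\|P^*)-D_f(Q\|P^*)\\
\ge\E_{Q'}[f'(h)]-\E_Q[f'(h)],
\end{multline}
where $f'$ is the right derivative. When $Q=S$, the ratio $h$ is a product of decreasing functions of the individual scores. If $f$ is a power, then $f'(h)$ is also a product. The next lemma, our main tool, controls such products.

\begin{lem}\label{lem:orthant}
Let $A_1,\dots,A_n$ be i.i.d.\ scores, independent of admissible noise $\xi_1,\dots,\xi_n$, and fix $y\in\mathbb R^n$. Let $Z$, $Z_1$, and $Z_2$ maximize $A_j+y_j+\xi_j$, $A_j+\xi_j$, and $y_j+\xi_j$, respectively. For increasing $g_1,g_2\ge0$,
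\begin{equation}
\E[g_1(A_Z)g_2(y_Z)]\le\E[g_1(A_{Z_1})]\,\E[g_2(y_{Z_2})].
\end{equation}
Consequently, for $m=2$,
\begin{equation}\label{eq:orthant}
\E_B[g_1(s_1)g_2(s_2)]\le\E_S[g_1(s_1)g_2(s_2)].
\end{equation}
\end{lem}
\begin{proof}[Proof sketch of Lemma~\ref{lem:orthant}]
Put $T_j=A_j+\xi_j$. We use log-concavity three times. First, $\E[g_1(A_j)\mid T_j]$ increases with $T_j$, so it is at most its value at $\max_jT_j$. Second, $T$ is more dispersed than $\xi$, so it is worse noise for selecting a large $y_j$. Third, the larger $\max_j\xi_j$ is, the more spread out the noise vector is. The two resulting bounds are therefore negatively correlated. See Appendix~\ref{app:orthant}.
\end{proof}

\begin{thm}\label{thm:main}
For admissible noise, all $n,m,\lambda$, and all sources,
\begin{align}
R_\alpha(P^*\|S)&\le R_\alpha(P^*\|B),\quad 0<\alpha\le\infty,\label{eq:fwd}\\
\KL(S\|P^*)&\le\KL(B\|P^*),\label{eq:rev}\\
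\E_S[r]&\ge\E_B[r].\label{eq:rew}
\end{align}
In particular, $J(S)\ge J(B)$. The same inequalities hold when $B$ selects separately on the blocks of any partition of the positions and $S$ does so on a refinement of that partition.
\end{thm}
\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
It suffices to split one block in two. Apply \eqref{eq:orthant} to $g_i=(P_i^*/Q_i)^\alpha$, which is increasing by Lemma~\ref{lem:ratio}, and then use \eqref{eq:tangent}. Inequalities \eqref{eq:rev} and \eqref{eq:rew} need only the marginal cases of \eqref{eq:orthant}. See Appendix~\ref{app:main}.
\end{proof}

For an i.i.d.\ source, \eqref{eq:fwd} is a single-letter converse for blockwise sampling:
\[
\KL(P^*\|B)\ge m\,\KL(P_1^*\|Q_1).
\]
Refinement compares two block lengths only when one divides the other. For the alignment objective, Han's inequality removes this restriction.

\begin{cor}\label{cor:length}
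Fix an i.i.d.\ source, admissible noise, $n$, and $\lambda$. Let $B_b$ be the blockwise law on $b$ symbols. Then $J(B_b)/b$ and $\E_{B_b}[r]/b$ are decreasing in $b$.
\end{cor}

\section{The Limits of the Comparison}

We now examine whether Theorem~\ref{thm:main} extends to other divergences, to unequal budgets, and to dependent symbols.

\smallskip
\noindent\textbf{A. Gumbel Noise.} Inequality \eqref{eq:orthant} says that $S$ is at least as likely as $B$ to make both symbols good. But $S$ can also be more likely to make both symbols bad. Divergences that are sensitive to this event can prefer $B$.

\begin{thm}\label{thm:gumbel}
Consider Soft Best-of-$n$ sampling.
\begin{enumerate}
\item[(a)] For all $m,\lambda$, all sources, and $0<\alpha\le2$,
\begin{equation}\label{eq:revalpha}
R_\alpha(S\|P^*)\le R_\alpha(B\|P^*).
\end{equation}
If $n=2$, this holds for $0<\alpha\le3$.
\item[(b)] For every $n\ge2$ and $3<\alpha<\infty$, there is a pair of binary sources for which \eqref{eq:revalpha} fails.
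\item[(c)] For every $n\ge2$, there is a pair of identical binary sources with $\TV(S,P^*)>\TV(B,P^*)$ and $R_\infty(S\|P^*)>R_\infty(B\|P^*)$.
\end{enumerate}
\end{thm}
\begin{proof}[Proof sketch of Theorem~\ref{thm:gumbel}]
For $\alpha>1$, \eqref{eq:tangent} calls for the reverse of \eqref{eq:orthant} with the decreasing functions $(Q_i/P_i^*)^{\alpha-1}$. When $\alpha\le2$, these decay no faster than $1/w$, and an exchange argument applies. The rest follows from calculations on two-point sets. See Appendix~\ref{app:gumbel}.
\end{proof}

Thus symbolwise sampling never loses in either KL-divergence, either $\chi^2$-divergence, or Hellinger distance. For an example where it loses in total variation, take $n=m=2$, $P_i(1)=1/4$, and $w_i(x)=2^x$ on $\{0,1\}$. Listing outcomes as $00,01,10,11$,
\begin{align*}
P^*&=(9,6,6,4)/25,\\
S&=(605,275,275,125)/1280,\\
B&=(603,280,280,117)/1280.
\end{align*}
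Both laws exceed $P^*$ only at $00$, so $B$ is closer by $1/640$.

\smallskip
\noindent\textbf{B. Exponential Noise.} Exactly one family of admissible noises avoids this failure.

\begin{thm}\label{thm:exp}
For admissible noise, the following are equivalent.
\begin{enumerate}
\item[(a)] The noise is exponential, up to shift and scale.
\item[(b)] $D_f(S\|P^*)\le D_f(B\|P^*)$ for all convex $f$, all $n,m,\lambda$, and all sources.
\item[(c)] The total reward under $S$ stochastically dominates that under $B$, for all $n,m,\lambda$ and all sources.
\item[(d)] $\TV(S,P^*)\le\TV(B,P^*)$ for $n=m=2$ and all pairs of identical binary sources.
\end{enumerate}
\end{thm}
\begin{proof}[Proof sketch of Theorem~\ref{thm:exp}]
With exponential noise, $B$ and $S$ are laws of reversible Markov chains after $n-1$ steps. A four-point calculation orders their Dirichlet forms on monotone functions, and induction on $n$ gives stochastic domination. For any other admissible noise, a strict correlation inequality gives $B(00)<S(00)$ in a binary example. See Appendix~\ref{app:exp}.
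\end{proof}

Theorem~\ref{thm:exp} also applies to independence Metropolis--Hastings with a product target and a product proposal, started from the proposal. Accepting each coordinate separately is at least as accurate as accepting them jointly, in every $f$-divergence and after every number of steps.

\smallskip
\noindent\textbf{C. Unequal Budgets.} Let $B^{(N)}$ be the blockwise law with $N$ candidates, while $S$ still uses $n$. The next result shows that $N=n+1$ can already reverse Theorem~\ref{thm:main}. At the other extreme, nearly $n^m$ candidates can be needed.

\begin{prop}\label{prop:budget}
Consider Soft Best-of-$n$ sampling from an i.i.d.\ source with nonconstant reward.
\begin{enumerate}
\item[(a)] For fixed $m$ and $N$, as $\lambda\to\infty$,
\[
\KL(P^*\|B^{(N)})/\KL(P^*\|S)\to n^2/N^2.
\]
\item[(b)] For fixed $\lambda$, as $m\to\infty$, the least $N$ with $\KL(P^*\|B^{(N)})\le\KL(P^*\|S)$ is $(1+o(1))e^{m\gamma}$, where $\gamma=\E_{P_1^*}[\log(Q_1/P_1)]$. Moreover, $0<\gamma<\log n$, and the supremum of $\gamma$ over sources is $\log n$.
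\end{enumerate}
\end{prop}

\noindent\textbf{D. Dependent Symbols.} Independence cannot be dropped, even if each prefix is weighted by its exact expected final weight. Let the first symbol be a fair bit with zero reward. After $0$, the second symbol has weight $1$. After $1$, it has weight $\epsilon$ or $2-\epsilon$ with equal probability. Both prefixes have expected final weight $1$, so symbolwise selection leaves the first bit fair.

As $\epsilon\to0$, the outcome of weight $\epsilon$ has limiting probability $2^{-n-1}$ under $S$ and $4^{-n}$ under $B$. Its target probability is $\epsilon/4$, and the other outcomes contribute $O(1)$ to each reverse KL-divergence. Hence $\KL(S\|P^*)/\KL(B\|P^*)\to2^{n-1}$.

\section{Future Work}

We have not determined whether \eqref{eq:revalpha} holds for $n\ge3$ and $2<\alpha\le3$. We also do not know whether the forward KL-divergence per symbol is monotone over all block lengths. For language models, it would be useful to bound the possible advantage of longer blocks by a measure of dependence between symbols.

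\onecolumn
\appendix

\paragraph{Roadmap}
Section~\ref{app:related} discusses related work and the origin of our tools. Section~\ref{app:orthant} proves Lemma~\ref{lem:orthant}, and Section~\ref{app:main} derives Theorem~\ref{thm:main} and Corollary~\ref{cor:length}. Sections~\ref{app:gumbel} and~\ref{app:exp} treat Gumbel and exponential noise. Section~\ref{app:budget} proves Proposition~\ref{prop:budget}.

We repeatedly use Chebyshev's association inequality: two increasing functions of one real random variable have nonnegative covariance. The covariance is positive unless one of them is almost surely constant.

\subsection{Additional related work}\label{app:related}

\textbf{Block length.} Selection on short blocks is used in controlled decoding \cite{mudgal}. Hard BoN on long memoryless sequences is analyzed in \cite{yang}.

\textbf{Lower bounds.} We do not use the $\Omega(n^{-1/2})$ total variation bound stated in \cite[Thm.~2]{sbon}, which cannot hold for a fixed source with a positive constant. Indeed, \cite[Lemma~1]{sbon} gives $Q\ge nP^*/(n+M)$ with $M=\max w/\E_P[w]-1$. Hence $\TV(Q,P^*)\le M/(n+M)$.

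\textbf{Product structure in Monte Carlo.} Symbolwise Soft Best-of-$n$ is a softmax over all $n^m$ recombinations of the candidates. Averages over these recombinations appear in \cite{tmc,kuntz}, where they reduce the variance of estimators. We instead study the law of one selected point. Ergodicity of componentwise independence samplers is studied in \cite{jjn}.

\textbf{Tools.} The proof of Lemma~\ref{lem:orthant} uses three classical properties of a log-concave density: its translates have monotone likelihood ratios \cite{kr}, convolution makes it more dispersed \cite{lt}, and its composition with its quantile function is concave \cite{bobkov}. Passing from a stochastic order and a monotone density ratio to $f$-divergences is also a step in \cite{mh,race}. Comparing Markov kernels on monotone functions, as we do in Section~\ref{app:exp}, is the method of Fill and Kahn \cite{fk}.

\subsection{Proof of Lemma~\ref{lem:orthant}}\label{app:orthant}

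Let $\varphi$, $F$, and $q=F^{-1}$ be the density, distribution function, and quantile function of the noise. Admissibility makes $\bar F$ positive everywhere. We may thus take $\varphi$ positive on an interval $(t_0,\infty)$, with $t_0\ge-\infty$, and zero elsewhere.

Define $I(u)=\varphi(q(u))$ on $(0,1)$ and $I(0)=0$, so that $\varphi=I\circ F$. The right derivative of $I$ at $u\in(0,1)$ is that of $\log\varphi$ at $q(u)$, which is decreasing. Hence $I$ is concave on $[0,1)$, and $u/I(u)$ is increasing.

For $t\in\mathbb R^n$, let $Y(t)$ be the value $y_j$ at an index maximizing $t_j+y_j$, with ties resolved toward the largest $y_j$. Say that $t'$ is \emph{more spread} than $t$ if $t_i>t_j$ implies $t'_i-t'_j\ge t_i-t_j$. Then
\begin{equation}\label{eq:spread}
t'\text{ more spread than }t\quad\Longrightarrow\quad Y(t')\le Y(t).
\end{equation}
To see this, let $i$ win for $t$, and suppose $y_j>y_i$. Then $t_i-t_j>y_j-y_i>0$. Therefore $t'_i-t'_j>y_j-y_i$, and $j$ cannot win for $t'$.

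\emph{Step 1: bounding the first factor.} Let $T_j=A_j+\xi_j$, with density $\varphi_T$, distribution function $F_T$, and quantile function $q_T$. On the interval where $\varphi_T>0$, define
\[
\tilde g(t)=\E[g_1(A_1)\mid T_1=t]=\frac{\E[g_1(A_1)\varphi(t-A_1)]}{\E[\varphi(t-A_1)]}.
\]
For $a<a'$ and $t<t'$, log-concavity gives $\varphi(t-a)\varphi(t'-a')\ge\varphi(t-a')\varphi(t'-a)$. The conditional law of $A_1$ thus increases with $t$ in the likelihood ratio order, so $\tilde g$ is increasing. Both $Z$ and $Z_1$ are functions of $T=(T_1,\dots,T_n)$. Conditioning on $T$ gives
\begin{equation}\label{eq:step1}
\E[g_1(A_Z)g_2(y_Z)]=\E[\tilde g(T_Z)g_2(Y(T))]\le\E\big[\tilde g(\max_jT_j)\,g_2(Y(T))\big],
\end{equation}
and also $\E[g_1(A_{Z_1})]=\E[\tilde g(\max_jT_j)]$.

\emph{Step 2: bounding the second factor.} By Jensen's inequality,
\[
\varphi_T(t)=\E[I(F(t-A_1))]\le I(F_T(t)).
\]
Hence, for $0<v'<v<1$,
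\[
q_T(v)-q_T(v')=\int_{v'}^v\frac{du}{\varphi_T(q_T(u))}\ge\int_{v'}^v\frac{du}{I(u)}=q(v)-q(v').
\]
Let $U$ be a vector of $n$ independent uniform variables on $(0,1)$, and let $C=\max_jU_j$. Applying quantile functions coordinatewise, $q_T(U)$ has the law of $T$ and is more spread than $q(U)$. By \eqref{eq:spread} and $\tilde g\ge0$, the right side of \eqref{eq:step1} is at most
\begin{equation}\label{eq:step2}
\E\big[\tilde g(q_T(C))\,g_2(Y(q(U)))\big].
\end{equation}

\emph{Step 3: separating the factors.} Given $C$ and the index attaining it, the other coordinates of $U$ are independent and uniform on $(0,C)$. Thus $V=U/C$ is independent of $C$. For $0<v'<v\le1$, the gap
\[
q(cv)-q(cv')=\int_{v'}^v\frac{cu}{I(cu)}\,\frac{du}{u}
\]
is increasing in $c\in(0,1)$. By \eqref{eq:spread}, $g_2(Y(q(cV)))$ is decreasing in $c$ for each $V$, and so is its average over $V$. Meanwhile $\tilde g(q_T(c))$ is increasing in $c$. Chebyshev's inequality in $C$ bounds \eqref{eq:step2} by
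\[
\E[\tilde g(q_T(C))]\;\E[g_2(Y(q(U)))]=\E[g_1(A_{Z_1})]\;\E[g_2(y_{Z_2})].
\]
Finally, let $y$ be the vector of second-symbol scores, which is independent of $(A,\xi)$. Averaging over $y$ gives \eqref{eq:orthant}. \qed

\smallskip
Taking $g_2=1$ and adding a constant to $g_1$ yields, for every fixed $y$ and every increasing $g$ of either sign,
\begin{equation}\label{eq:marginal}
\E[g(A_Z)]\le\E[g(A_{Z_1})].
\end{equation}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:length}}\label{app:main}

\emph{Reduction to $m=2$.} A block of symbols is itself a source. Any refinement is reached by splitting one block in two at a time. In each split, the other blocks contribute the same independent factor $L$, with target $L^*$, to both laws.

R\'enyi divergences and expected rewards are additive over independent factors. Stochastic domination of rewards is preserved by adding an independent reward. Also,
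\[
D_f(Q\otimes L\|P^*\otimes L^*)=D_{\tilde f}(Q\|P^*),\qquad\tilde f(t)=\E_{L^*}[f(tL/L^*)],
\]
and $\tilde f$ is convex. It therefore suffices to prove the positive statements of Theorems~\ref{thm:main}--\ref{thm:exp} for $m=2$. In that case write $h_i=Q_i/P_i^*$ and $h=S/P^*=h_1h_2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha\in(0,\infty)\setminus\{1\}$. By Lemma~\ref{lem:ratio}, $h_i^{-\alpha}$ is a positive increasing function of $s_i$. So \eqref{eq:orthant} gives $\E_B[h^{-\alpha}]\le\E_S[h^{-\alpha}]$. The function $f(t)=t^{1-\alpha}/(\alpha-1)$ is convex, with $f'(t)=-t^{-\alpha}$. By \eqref{eq:tangent},
\[
\frac1{\alpha-1}\sum_xP^*(x)^\alpha B(x)^{1-\alpha}\ge\frac1{\alpha-1}\sum_xP^*(x)^\alpha S(x)^{1-\alpha}.
\]
This is equivalent to \eqref{eq:fwd} for either sign of $\alpha-1$. The orders $1$ and $\infty$ follow by limits.

Next, apply \eqref{eq:marginal} in each coordinate. The increasing functions $r_i=\lambda s_i$ give \eqref{eq:rew}. The increasing functions $-\log h_i$ give $\E_B[\log h]\ge\E_S[\log h]$. Then \eqref{eq:tangent} with $f(t)=t\log t$ gives \eqref{eq:rev}.
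\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:length}]
Let $b\ge2$. Since $B_b$ is exchangeable, all its marginals on $b-1$ positions equal one law $B'$. By \eqref{eq:marginal}, the total score under $B'$ is stochastically smaller than under $B_{b-1}$. Hence
\[
\tfrac{b-1}{b}\,\E_{B_b}[r]=\E_{B'}[r]\le\E_{B_{b-1}}[r].
\]
Put $e_b=\KL(B_b\|(P_1^*)^{\otimes b})$. The same stochastic order, with Lemma~\ref{lem:ratio} and \eqref{eq:tangent}, gives $\KL(B'\|(P_1^*)^{\otimes(b-1)})\ge e_{b-1}$.

Han's inequality for relative entropy \cite[Ch.~4]{blm} states that, for a product law $\nu$ on $b$ coordinates and any law $\mu$,
\[
(b-1)\KL(\mu\|\nu)\ge\sum_{i=1}^b\KL(\mu_{-i}\|\nu_{-i}),
\]
where the subscript $-i$ removes coordinate $i$. Thus $(b-1)e_b\ge be_{b-1}$. The claim follows from $J(B_b)/b=\lambda\log\E_{P_1}[w_1]-\lambda e_b/b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gumbel}}\label{app:gumbel}

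Let $m=2$, and write $u$ and $v$ for the weights of the two symbols.

\emph{Part (a).} The case $\alpha=1$ is \eqref{eq:rev}. For $\alpha<1$, use \eqref{eq:fwd} and $R_\alpha(Q\|P^*)=\frac{\alpha}{1-\alpha}R_{1-\alpha}(P^*\|Q)$. For $\alpha>1$, put $g_i=h_i^{\alpha-1}$, viewed as a decreasing function of the weight. By \eqref{eq:tangent} with $f(t)=t^\alpha$, it suffices to prove
\begin{equation}\label{eq:lower}
\E_B[g_1(u)g_2(v)]\ge\E_{Q_1}[g_1]\,\E_{Q_2}[g_2].
\end{equation}

Suppose first that $\alpha\le2$. Lemma~\ref{lem:ratio} shows that $uh_1(u)$ is increasing, and hence so is $ug_1(u)=u^{2-\alpha}(uh_1(u))^{\alpha-1}$. Condition on the candidates' second weights $v_1,\dots,v_n$, and set
\[
b_j=\frac{v_j}{\sum_kv_k},\qquad D=\sum_kb_ku_k,\qquad c_j=\E\left[\frac{u_jg_1(u_j)}{D}\right].
\]
Let $D'$ be $D$ with $u_i$ and $u_j$ exchanged, so that $D-D'=(b_i-b_j)(u_i-u_j)$. By exchangeability,
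\[
c_i-c_j=-\frac{b_i-b_j}{2}\,\E\left[\frac{(u_ig_1(u_i)-u_jg_1(u_j))(u_i-u_j)}{DD'}\right].
\]
The expectation is nonnegative, so $v_i\ge v_j$ implies $c_i\le c_j$. Chebyshev's inequality for the probability vector $(b_j)$ gives
\[
\E[g_1(u_Z)g_2(v_Z)\mid v_1,\dots,v_n]=\sum_jb_jc_jg_2(v_j)\ge\Big(\sum_jb_jc_j\Big)\Big(\sum_jb_jg_2(v_j)\Big).
\]
The first factor is $\E[g_1(u_Z)\mid v_1,\dots,v_n]$. It is at least $\E_{Q_1}[g_1]$, by \eqref{eq:marginal} applied to $-g_1$. The second factor is positive and has mean $\E_{Q_2}[g_2]$. This proves \eqref{eq:lower}.

Now let $n=2$ and $1<\alpha\le3$. Then $u^2g_1(u)$ and $v^2g_2(v)$ are increasing. Condition on the unordered pair of weights at each position. Rescale these pairs to $(1,a)$ and $(1,b)$, with $a,b\ge1$. Rescale the corresponding values of $g_1$ and $g_2$ to $(1,x)$ and $(1,y)$, so that $a^{-2}\le x\le1$ and $b^{-2}\le y\le1$. The two ways of pairing the symbols are equally likely. The conditional difference between the blockwise and symbolwise expectations is thus a positive multiple of
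\[
\Delta(x,y)=\frac12\left(\frac{1+abxy}{1+ab}+\frac{ax+by}{a+b}\right)-\frac{(1+ax)(1+by)}{(1+a)(1+b)}.
\]
This is affine in each variable, so it suffices to check the four corners. We have $\Delta(a^{-2},b^{-2})=0$ and
\[
\Delta(x,1)=\frac{(1-x)\,a(a-1)(b-1)^2}{2(1+a)(1+ab)(a+b)}\ge0.
\]
By symmetry $\Delta(1,y)\ge0$, and \eqref{eq:lower} follows.

\emph{Part (b).} Let $u=\epsilon$ with probability $p$ and $u=1$ otherwise. Let $v$ equal $\delta$ or $2-\delta$ with equal probability, so that $\E[v]=1$. We choose $\delta$, then $p$, then $\epsilon$, each sufficiently small.

Let $\Sigma_k$ be a sum of $k$ independent copies of $v$. Then $h_2(v)=\E[n/(v+\Sigma_{n-1})]$. Put $\kappa=\E[(n-1)/\Sigma_{n-1}]\le1/\delta$. We claim that, for small $\delta$,
\begin{equation}\label{eq:kappa}
\E_{P_2^*}[h_2^{\alpha-1}(h_2-\kappa)]>0.
\end{equation}
The difference $n/(\delta+\Sigma_{n-1})-(n-1)/\Sigma_{n-1}$ vanishes if every summand is $\delta$. If exactly $k\ge1$ summands equal $2-\delta$, it tends to $1/(2k)$ as $\delta\to0$. So $h_2(\delta)-\kappa$ has a positive limit. Since $P_2^*(\delta)=\delta/2$ and $h_2(\delta)\ge2^{1-n}/\delta$, the symbol $\delta$ contributes at least a positive constant times $\delta^{2-\alpha}$ to \eqref{eq:kappa}. The other symbol contributes at least $-n^{\alpha-1}/\delta$. As $\alpha>3$, the claim follows. Fix such a $\delta$.

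Let $\beta_k=\binom nk(1-p)^kp^{n-k}$ be the probability that exactly $k$ candidates have $u=1$. Define
\[
a=\sum_{k=1}^{n-1}\beta_k(n-k)\,\E[1/\Sigma_k],\qquad b=\sum_{k=1}^{n-1}\beta_k\frac{n-k}{k}.
\]
As $p\to0$, the terms $k=n-1$ dominate and $a/b\to\kappa$. By \eqref{eq:kappa}, we can fix $p$ with $\eta:=\E_{P_2^*}[h_2^{\alpha-1}(bh_2-a)]>0$. Conditioning on $k$ gives, as $\epsilon\to0$,
\[
B(\epsilon,v)=P_2^*(v)\big(\beta_0h_2(v)+\epsilon a\big)+O(\epsilon^2),\qquad
S(\epsilon,v)=P_2^*(v)(\beta_0+\epsilon b)h_2(v)+O(\epsilon^2).
\]
The outcomes with $u=1$ have target probability bounded away from zero. Therefore
\[
\sum_x\big(S(x)^\alpha-B(x)^\alpha\big)P^*(x)^{1-\alpha}
=\left(\frac{p\epsilon}{1-p+p\epsilon}\right)^{1-\alpha}\big(\alpha\beta_0^{\alpha-1}\eta\epsilon+O(\epsilon^2)\big)+O(1).
\]
This tends to $+\infty$, so \eqref{eq:revalpha} fails for small $\epsilon$.

\emph{Part (c).} Let both symbols be Bernoulli$(p)$, with $p=1/4$ and weight $1+\epsilon x$. As $\epsilon\to0$, both $B/P^*$ and $S/P^*$ equal
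\[
1-\frac{\epsilon}{n}(x_1+x_2-2p)+O(\epsilon^2).
\]
For small $\epsilon$, both laws thus exceed $P^*$ only at $00$. Both claims will follow from $B(00)<S(00)$.

Among $n-1$ candidates, let $K_1$, $K_2$, and $K_{12}$ count those with a one in the first position, in the second position, and in both. Then
\begin{align*}
\frac{B(00)-S(00)}{P(00)}
&=\E\left[\frac1{1+\epsilon(K_1+K_2)/n+\epsilon^2K_{12}/n}-\frac1{(1+\epsilon K_1/n)(1+\epsilon K_2/n)}\right]\\
&=\epsilon^2\,\E\left[\frac{K_1K_2}{n^2}-\frac{K_{12}}n\right]+O(\epsilon^3)
=-\frac{(n-1)p^2}{n^2}\,\epsilon^2+O(\epsilon^3),
\end{align*}
which is negative for small $\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

The independence Metropolis--Hastings kernel $K$ of a source proposes $x'\sim P$ and accepts with probability $\min\{1,w(x')/w(x)\}$. It is reversible with respect to the measure $\pi=Pw$. The following identity is from \cite{race,mh}. We include a proof for completeness.

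\begin{lem}\label{lem:imh}
With standard exponential noise and $k\ge1$ candidates, the output law is $Q^{(k)}=PK^{k-1}$.
\end{lem}
\begin{proof}
The winner minimizes $e^{-\xi_j}/w(X_j)$, whose survival function is $\Lambda(t)=\E_P[(1-tw)_+]$. Since $e^{-\xi_j}$ is uniform,
\[
Q^{(k)}(x)=\pi(x)\int_0^\infty k\Lambda(t)^{k-1}\mathbf 1\{tw(x)<1\}\,dt.
\]
Let $\tau=1/w(x)$. For almost every $t$, the probability $K(x,\{tw<1\})$ equals $P(tw<1)=\Lambda(t)-t\Lambda'(t)$ if $t<\tau$, and equals $-\tau\Lambda'(t)$ if $t>\tau$. Reversibility and integration by parts give
\[
\frac{(Q^{(k)}K)(x)}{\pi(x)}=\int_0^\tau k\Lambda^{k-1}(\Lambda-t\Lambda')\,dt+\tau\Lambda(\tau)^k=(k+1)\int_0^\tau\Lambda^k\,dt.
\]
Thus $Q^{(k)}K=Q^{(k+1)}$, and $Q^{(1)}=P$.
\end{proof}

Now let $m=2$, with symbol weights $u$ and $v$. Let $K_B$ be the kernel of the block, and let $K_S=K_1\otimes K_2$ be the product of the two symbol kernels. Both are reversible with respect to $\pi=Puv$. Write $\langle H,G\rangle=\sum_x\pi(x)H(x)G(x)$.

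\begin{lem}\label{lem:dirichlet}
If $G$ and $H$ are functions of $(u,v)$ that decrease in each coordinate, then $\langle H,K_BG\rangle\ge\langle H,K_SG\rangle$.
\end{lem}
\begin{proof}
For a reversible kernel $K$,
\[
\langle H,G-KG\rangle=\frac12\sum_{z,z'}\pi(z)K(z,z')\,d(z,z'),\qquad d(z,z')=(G(z)-G(z'))(H(z)-H(z')).
\]
View the sum as an expectation over an independent current point and proposal, both drawn from $P$, weighted by $uv$ at the current point. Condition on the unordered pair of weights at each position, and rescale the pairs to $(1,a)$ and $(1,b)$ with $a,b\ge1$. Label the four combinations $00,10,01,11$, so that their weights are $1,a,b,ab$. The current point is uniform on these corners, and the proposal is the opposite corner.

The weight of a corner times its probability of moving to another corner is symmetric in the two corners. Its values are
\[
\begin{array}{c|cccc}
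&00\leftrightarrow11&10\leftrightarrow01&10\leftrightarrow11&01\leftrightarrow11\\\hline
K_B&1&\min\{a,b\}&0&0\\
K_S&1&1&a-1&b-1
\end{array}
\]
and it is zero on the other two edges. It remains to show that
\begin{equation}\label{eq:four}
(\min\{a,b\}-1)\,d(10,01)\le(a-1)\,d(10,11)+(b-1)\,d(01,11).
\end{equation}
Put $G_1=G(10)-G(11)$ and $G_2=G(01)-G(11)$, and define $H_1,H_2$ in the same way. All four numbers are nonnegative. Hence
\[
d(10,01)=(G_1-G_2)(H_1-H_2)\le G_1H_1+G_2H_2=d(10,11)+d(01,11).
\]
Both terms on the right are nonnegative, so \eqref{eq:four} follows.
\end{proof}

\emph{(a) implies (b) and (c).} We show that
\begin{equation}\label{eq:st}
\E_B[G]\ge\E_S[G]\quad\text{for every }G(u,v)\text{ that decreases in each coordinate.}
\end{equation}
Shifting the noise changes nothing, and scaling it amounts to scaling all scores by a positive constant. In proving \eqref{eq:st}, we may therefore assume that the noise is standard exponential.

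Let $B^{(k)}$ and $S^{(k)}$ be the two laws with $k$ candidates. We use induction on $k$, starting from $B^{(1)}=S^{(1)}=P$. The density $H=B^{(k)}/\pi$ is a decreasing function of $uv$, by Lemma~\ref{lem:ratio} for $k\ge2$ and directly for $k=1$.

Also, $K_SG$ decreases in each coordinate. Indeed, fix a proposed weight $u'$ and a uniform acceptance variable $U$. The new weight is $u'$ if $u\le u'/U$ and is $u$ otherwise, which is an increasing function of $u$. The same holds for $v$.

Lemma~\ref{lem:imh}, Lemma~\ref{lem:dirichlet}, and the induction hypothesis now give
\[
\E_{B^{(k+1)}}[G]=\langle H,K_BG\rangle\ge\langle H,K_SG\rangle=\E_{B^{(k)}}[K_SG]\ge\E_{S^{(k)}}[K_SG]=\E_{S^{(k+1)}}[G].
\]
This proves \eqref{eq:st}. Taking $G=\mathbf 1\{uv\le t\}$ gives (c). For the original admissible noise, $G=f'(h_1h_2)$ decreases in each coordinate by Lemma~\ref{lem:ratio}. With \eqref{eq:tangent}, this gives (b). Statement (d) is a special case of (b).

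\emph{Each of (c) and (d) implies (a).} Suppose that the noise is admissible and not exponential. Let $\Gamma(t)=\Pr(\xi_1-\xi_2>t)$, so that $\Gamma(0)=1/2$. On the support $(t_0,\infty)$, define
\[
\nu(dt)=\varphi(t)\bar F(t)\,dt,\qquad a(t)=\frac{\bar F(t+1)}{\bar F(t)},\qquad b(t)=\frac{\varphi(t-1)}{\varphi(t)}.
\]
A log-concave density has a log-concave survival function. Hence $a$ is decreasing and $b$ is increasing.

Neither function is $\nu$-almost everywhere constant. If $a$ were, the concave function $\log\bar F$ would be affine on the support, and the noise would be exponential. If $b$ were, integration against $\varphi$ would give $b=1$. Then $\varphi$ would be periodic on a half-line, which is impossible for a density positive there.

The integrals of $1,a,b,ab$ against $\nu$ are $\Gamma(0),\Gamma(1),\Gamma(1),\Gamma(2)$. The strict form of Chebyshev's inequality therefore gives
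\[
\tfrac12\Gamma(2)<\Gamma(1)^2.
\]

Take $n=2$ and two Bernoulli$(p)$ symbols with scores $s_i(x)=x$. If the candidates agree in at least one position, the two strategies have the same conditional law. Otherwise, the candidates are equally likely to be $\{00,11\}$ or $\{01,10\}$. Thus
\[
B(00)-S(00)=\big(2p(1-p)\big)^2\big(\tfrac12\Gamma(2)-\Gamma(1)^2\big)<0.
\]
Since $00$ is the unique outcome of least reward, (c) fails.

For $x\ne00$, put $k=x_1+x_2$. Both $B(x)$ and $S(x)$ are at most $(2p)^k$, whereas $P^*(x)\sim(ep)^k$ as $p\to0$. For small $p$, both laws therefore exceed $P^*$ only at $00$. Hence $\TV(B,P^*)-\TV(S,P^*)=B(00)-S(00)<0$, and (d) fails. \qed

\subsection{Proof of Proposition~\ref{prop:budget}}\label{app:budget}

\emph{Part (a).} Let $\sigma^2>0$ be the variance of one symbol's reward under $P_1$. Expanding the softmax in $1/\lambda$ gives
\[
\frac{B^{(N)}(x)}{P^*(x)}=1-\frac{r(x)-\E_P[r]}{N\lambda}+O(\lambda^{-2}).
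\]
This ratio has mean one under $P^*$, and $P^*=P+O(1/\lambda)$. Hence
\[
\KL(P^*\|B^{(N)})=\frac{m\sigma^2}{2N^2\lambda^2}+O(\lambda^{-3}).
\]
The case of one symbol and additivity give the same formula for $S$, with $n$ in place of $N$.

\emph{Part (b).} Normalize the symbol weight $w$ to have mean one under $P_1$, and let $W=\prod_iw(x_i)$. Write $B^{(N)}(x)=NP(x)\theta_N(x)$, where $\theta_N(x)$ is the probability that a given candidate equal to $x$ is selected. By Jensen's inequality, as in \cite[Lemma~1]{sbon}, $W/(W+N)\le\theta_N\le1$. Moreover,
\begin{equation}\label{eq:exchange}
\KL(P^*\|S)-\KL(P^*\|B^{(N)})=\log N-m\gamma+\E_{P^*}[\log\theta_N].
\end{equation}
So $N\ge e^{m\gamma}$ is necessary.

For Gumbel noise, both monotonicities in Lemma~\ref{lem:ratio} are strict. Thus $Q_1\ne P_1$ and $Q_1\ne P_1^*$. Chebyshev's inequality gives
\[
\gamma=\E_{Q_1}\left[\frac{P_1^*}{Q_1}\log\frac{Q_1}{P_1}\right]\ge\KL(Q_1\|P_1)>0.
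\]
Also, $\gamma=\E_{P_1^*}[\log w]-\KL(P_1^*\|Q_1)<\E_{P_1^*}[\log w]$. We can therefore fix $t\in(0,1)$ with $e^{t\gamma}\E_{P_1^*}[w^{-t}]<1$. For fixed $\delta>0$ and $N=\lceil(1+\delta)e^{m\gamma}\rceil$, the bound $\log(1+z)\le z^t/t$ yields
\[
-\E_{P^*}[\log\theta_N]\le\E_{P^*}[\log(1+N/W)]\le\frac{N^t}{t}\big(\E_{P_1^*}[w^{-t}]\big)^m\longrightarrow0.
\]
Hence \eqref{eq:exchange} is positive for large $m$. Since $\delta$ is arbitrary and $e^{m\gamma}\to\infty$, the asymptotic formula follows.

Finally, $Q_1<nP_1$ gives $\gamma<\log n$. Take a Bernoulli$(p)$ source with weights proportional to $1$ and $p^{-2}$. As $p\to0$, we have $P_1^*(1)\to1$, $Q_1(1)/p\to n$, and $Q_1(0)/(1-p)\to1$. Thus $\gamma\to\log n$. \qed

\end{document}
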